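# Adaptive Simple Graph Convolution at Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Simple Graph Convolution (ASGC) (Chanpuriya & Musco, 2022) replaces a node feature with a least squares reconstruction from its own propagations over up to $K$ hops. It was designed to be applied once. Here we ask what happens when it is stacked, as graph convolutions usually are. We prove that the stack converges for every graph, every feature, and every $K$. If the input has more than $K$ nonzero graph frequencies, the limit has between $\lfloor K/2\rfloor$ and $K$ of them, and for $K\ge2$ every count in this range occurs with positive probability on some graph. Three hops are necessary and sufficient to rule out oversmoothing: for $K\ge3$, arbitrarily many ASGC layers smooth no more than one multiplication by the normalized adjacency matrix. We also give a criterion for which sets of $K$ frequencies attract nearby features, and show that the gap between community means in a sampled block model survives at every depth. However, depth does not remove noise: on a path graph, it concentrates a $1-O(1/K)$ fraction of the energy of white noise into at most $K$ eigenvectors.

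## 1 Introduction

Graph neural networks are built by stacking propagation steps, so a basic question about any such step is what repetition does to it. For graph convolutional networks (Kipf & Welling, 2017) and Simple Graph Convolution (SGC) (Wu et al., 2019), the usual answer is oversmoothing: features collapse onto one eigenvector that depends only on the node degrees. Known remedies include adding the input back at each layer and normalizing between layers.

Chanpuriya & Musco (2022) proposed ASGC to extend SGC to heterophilous graphs. ASGC fits a polynomial filter to each feature, using the feature itself as the regression target. This makes it a nonlinear map. A second layer fits a different filter from the first, and the power iteration arguments that explain oversmoothing do not apply. We ask whether stacked ASGC converges, whether it oversmooths, and what it retains of its input.

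We show that it always converges, to a combination of at most $K$ eigenvectors. With one or two hops it can oversmooth, and with three or more it never does. Instead it keeps the coarse shape of the feature's spectrum while gathering the energy into a few frequencies. Strong, isolated frequencies, such as the one that separates two communities, keep their sign and approximate size. The other survivors depend on the input: on a path with $n$ nodes there are $\Theta(n^{\lfloor K/2\rfloor})$ stable choices for each fixed $K\ge3$. Our main tool is an exact identity for the change in the feature's low-order spectral moments across one layer.

## 2 Background

**Preliminaries.** We consider undirected graphs with adjacency matrix $A\in\mathbb R_{\ge0}^{n\times n}$ and no isolated nodes. Weights and self-loops are allowed. With $D$ the degree matrix, $S=D^{-1/2}AD^{-1/2}$ has spectrum in $[-1,1]$, and $1$ is an eigenvalue. Let $\Lambda$ be the set of its distinct nonzero eigenvalues.

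For a feature $x\in\mathbb R^n$, let $x_\lambda$ be its projection onto the eigenspace of $\lambda$, and let $w_\lambda=\|x_\lambda\|^2$ be its *energy* at $\lambda$. The *frequencies* of $x$ are the eigenvalues with $w_\lambda>0$. For a function $h$, we write
$$Q_h(x)=x^\top h(S)x=\sum\nolimits_\lambda h(\lambda)w_\lambda .$$

**Adaptive simple graph convolution.** Given a number of hops $K\ge1$ and a regularization strength $R>0$, ASGC returns $\sum_{k=0}^K\beta_kS^kx$, where $\beta$ minimizes
$$\Big\|\sum\nolimits_{k=0}^K\beta_kS^kx-x\Big\|^2+(R\beta_0)^2. \tag{1}$$
We allow $R=\infty$, meaning $\beta_0=0$. This is the setting analyzed by Chanpuriya & Musco (2022). In it, ASGC projects $x$ onto the Krylov space $\operatorname{span}\{Sx,\dots,S^Kx\}$.

**Oversmoothing.** The Dirichlet energy of a feature is $\mathcal E(x)=x^\top(I-S)x$. On a connected graph it vanishes exactly on multiples of $D^{1/2}\mathbf 1$. Following Cai & Wang (2020), we say that a sequence of features oversmooths if its Dirichlet energy tends to zero.

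## 3 Methodology

**Stacked ASGC.** We study the sequence $x^{(0)}=x$, $x^{(t+1)}=\mathrm{ASGC}(x^{(t)})$, with the filter refitted at every layer.

Let $r=r(x)$ be the residual of projecting $x$ onto its Krylov space. Then $r=P_x(S)x$, where $P_x$ minimizes $\|P(S)x\|$ over polynomials of degree at most $K$ with $P(0)=1$. For fixed $\beta_0$, the optimal residual in Equation 1 is $(1-\beta_0)r$. Optimizing over $\beta_0$ gives
$$\mathrm{ASGC}(x)=x-\gamma r,\qquad \gamma=\frac{R^2}{R^2+\|r\|^2}\in(0,1], \tag{2}$$
with $\gamma=1$ when $R=\infty$.

For $J\subseteq\Lambda$, put $P_J(\lambda)=\prod_{\theta\in J}(1-\lambda/\theta)$. We use two elementary facts.

- **(F1)** $r(x)=0$ if and only if $x$ has at most $K$ frequencies, all nonzero. Indeed, if $r=0$ then every frequency is a root of $P_x$. Conversely, $P_J(S)$ annihilates a feature with frequency set $J$.
- **(F2)** On the open set of features with at least $K$ nonzero frequencies, $Sx,\dots,S^Kx$ are linearly independent, by the Vandermonde determinant. On this set $P_x$ is unique and is a continuous rational function of $x$.

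**Lemma 1 (Effect of One Layer on Moments).** *Let $x'=\mathrm{ASGC}(x)$. For every polynomial $h$ of degree at most $K$,*
$$Q_h(x')-Q_h(x)=\gamma^2Q_h(r)-2\gamma\,h(0)\|r\|^2. \tag{3}$$
*In particular, $\|x\|^2-\|x'\|^2\ge\gamma\|r\|^2$. If $h(0)=0$ and $h\ge0$ on the spectrum, then $Q_h(x')\ge Q_h(x)$.*

*Proof.* The residual is orthogonal to $Sx,\dots,S^Kx$, so $r^\top h(S)x=h(0)\,r^\top x=h(0)\|r\|^2$. Expanding $Q_h(x-\gamma r)$ gives Equation 3. For $h=1$, its right side is $-\gamma(2-\gamma)\|r\|^2$. For nonnegative $h$ with $h(0)=0$, its right side is nonnegative. ∎

**Intuition.** Each layer discards part of the feature, so $\|x^{(t)}\|$ never increases. However, for $K\ge2$, taking $h=\lambda^2$ shows that $\|Sx^{(t)}\|$ never decreases. The fitted filter compensates for the frequencies it attenuates by amplifying others. This continues until few enough frequencies remain that the filter can equal $1$ on all of them.

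**Further remarks.** When $R=\infty$, the feature $x^{(t)}$ is a combination of $S^tx,\dots,S^{Kt}x$. Every term has been propagated at least $t$ times, so the stack contains no skip connection. For every $R$, each component $x^{(t)}_\lambda$ is a scalar multiple of $x_\lambda$.

## 4 Motivating Example

We first look at a case that can be solved exactly. Take a cycle with an even number $n$ of nodes, let $x$ be the indicator of one node, and set $K=2$ and $R=\infty$. Fixed propagation nearly erases this feature, since $\|S^tx\|^2\to2/n$.

If $y$ is supported on one side of the bipartition, then $Sy$ is orthogonal to both $y$ and $S^2y$, so ASGC projects $y$ onto $S^2y$. Hence $x^{(t)}$ is a positive multiple of $S^{2t}x$, and it tends to a vector $x^{(\infty)}$ that is constant on one side and zero on the other. With $m_k=x^\top S^{2k}x$ and $\rho_k=m_{k+1}/m_k$,
$$\|x^{(\infty)}\|^2=\prod_{t\ge0}\frac{m_{2t+1}^2}{m_{2t}m_{2t+2}}=\prod_{t\ge0}\frac{\rho_{2t}}{\rho_{2t+1}}.$$
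The $\rho_k$ are at most $1$, and are nondecreasing by Cauchy–Schwarz. The product over $t\ge T$ therefore lies in $[\rho_{2T},1]$. For $n>2k+2$, counting closed walks gives $\rho_k=\frac{2k+1}{2k+2}$. Letting $n\to\infty$ and then $T\to\infty$,
$$\|x^{(\infty)}\|^2\to\prod_{t\ge0}\frac{(4t+1)(4t+4)}{(4t+2)(4t+3)}=\frac{\sqrt\pi\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.599 .$$
The frequencies $\pm1$ start with a $2/n$ share of the energy and end with about 60% of it. The location of the marked node is lost, except for its side.

## 5 Theoretical Guarantees

We now treat arbitrary graphs. Unless stated otherwise, $R\in(0,\infty]$ is arbitrary. We write $r^{(t)}$ and $\gamma_t$ for the quantities in Equation 2 at $x^{(t)}$.

**Theorem 1 (Convergence of Stacked ASGC).** *For every graph, feature $x$, and $K\ge1$, the sequence $x^{(t)}$ converges. Its limit $x^{(\infty)}$ has at most $K$ frequencies, all nonzero. If $x$ has more than $K$ nonzero frequencies, then $x^{(\infty)}$ has at least $\lfloor K/2\rfloor$.*

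*Proof.* Since $\|r^{(t)}\|\le\|x^{(t)}\|\le\|x\|$, the $\gamma_t$ are bounded away from zero. Lemma 1 then gives $\sum_t\|r^{(t)}\|^2<\infty$. For $1\le k\le K$, Equation 3 shows that $Q_{\lambda^k}(x^{(t)})$ changes by at most $\|r^{(t)}\|^2$ per layer, so it converges to some $M_k$.

Let $y$ be an accumulation point of the sequence. The vectors $x^{(t)}$ and $r^{(t)}$ have the same component in $\ker S$, so $0$ is not a frequency of $y$. If $y$ has at least $K$ frequencies, then (F2) gives $r(y)=0$, so by (F1) it has exactly $K$. Thus its frequency set $J\subseteq\Lambda$ has size at most $K$, and
$$\sum\nolimits_{\lambda\in J}\lambda^k\|y_\lambda\|^2=M_k,\qquad k=1,\dots,K.$$
For each $J$, this Vandermonde system determines the numbers $\|y_\lambda\|$. Since $y_\lambda$ is a multiple of $x_\lambda$, it is determined up to sign. Hence there are finitely many accumulation points. A bounded sequence with finitely many accumulation points and steps tending to zero converges.

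Finally, suppose that the limit has frequency set $J$ with $|J|<\lfloor K/2\rfloor$. Then $h=\lambda^2P_J(\lambda)^2$ has degree at most $K$, and Lemma 1 gives $Q_h(x)\le Q_h(x^{(\infty)})=0$. So every nonzero frequency of $x$ lies in $J$. ∎

A few surviving frequencies could still carry negligible Dirichlet energy. With three hops, we can bound this energy from below independently of the depth.

**Theorem 2 (Effect of Depth on Smoothness).** *If $K\ge3$, then for every graph, feature $x$, and depth $t$,*
$$\mathcal E(Sx)\ \le\ \mathcal E(x^{(t)})\ \le\ \mathcal E(x).$$
*If $K\in\{1,2\}$ and $R=\infty$, then on the $5\times5$ rook's graph there is a nonempty open set of features with $\mathcal E(Sx)>0$ and $\mathcal E(x^{(t)})\to0$.*

*Proof.* For $h=1-\lambda$, the right side of Equation 3 is at most $(2\gamma^2-2\gamma)\|r\|^2\le0$, which gives the upper bound. The cubic $h=\lambda^2(1-\lambda)$ vanishes at $0$ and satisfies $0\le h\le1-\lambda$ on $[-1,1]$. By Lemma 1,
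$$\mathcal E(x^{(t)})\ge Q_h(x^{(t)})\ge Q_h(x)=\mathcal E(Sx).$$
The rook's graph is treated in Appendix A.1. ∎

The proof allows $K\ge3$ and $R$ to vary between layers. It also covers the total Dirichlet energy of a feature matrix $X$ whose columns are mixed by orthogonal weight matrices between layers, since such mixing preserves $\operatorname{tr}(X^\top h(S)X)$.

With more hops, the stack preserves the whole spectrum at coarse resolution, provided that little energy starts near the eigenvalue $0$.

**Theorem 3 (Effect of Depth on the Spectrum).** *Let $\|x\|=1$, $m=2\lfloor K/4\rfloor+1$, and $\ell=\sum_\lambda w_\lambda\min\{1,(m\lambda)^{-2}\}$. For every $t\le\infty$ and every 1-Lipschitz function $\varphi:[-1,1]\to[-1,1]$,*
$$\|x^{(t)}\|^2\ge1-\ell\qquad\text{and}\qquad|Q_\varphi(x^{(t)})-Q_\varphi(x)|\le3\ell+\frac8{K+1}.$$

*Proof.* Since $m$ is odd, the Chebyshev polynomial $T_m(\lambda)$ equals $\pm\sin(m\arcsin\lambda)$. So $g=(T_m(\lambda)/(m\lambda))^2$ is a polynomial of degree $2m-2\le K$, with $g(0)=1$ and $0\le g\le\min\{1,(m\lambda)^{-2}\}$ on $[-1,1]$. Lemma 1 with $h=1-g$ gives
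$$\|x^{(t)}\|^2\ge Q_h(x^{(t)})\ge Q_h(x)\ge1-\ell .$$

By Jackson's theorem (Cheney, 1966, Chapter 4), a 1-Lipschitz function on $[-1,1]$ is uniformly within $\varepsilon=\pi/(2K+2)$ of a polynomial of degree at most $K$. Let $h$ now be this polynomial for $\varphi$. By Equation 3, one layer changes $Q_h$ by at most $3(1+\varepsilon)\gamma\|r\|^2$. By Lemma 1 and the first bound, $\sum_t\gamma_t\|r^{(t)}\|^2\le\ell\le1$. So $Q_\varphi$ changes in total by at most $2\varepsilon+3(1+\varepsilon)\ell\le3\ell+5\varepsilon$, and $5\varepsilon<8/(K+1)$. ∎

For example, let $x$ be white noise, uniform on the unit sphere, on a path with $n>K$ nodes. The eigenvalues $\cos\frac{\pi i}{n-1}$, $0\le i<n$, are simple, and each has expected energy $1/n$. Hence $\mathbb E\,\ell=O(1/K)$, and in expectation the limit holds a $1-O(1/K)$ fraction of the noise energy in at most $K$ eigenvectors. At the same time,
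$$(x^\top x^{(\infty)})^2\le K\max\nolimits_\lambda w_\lambda=O(K\log n/n)$$
with high probability. For large $K$ and much larger $n$, the output has nearly the same norm and Dirichlet energy as the input, yet is nearly orthogonal to it.

By contrast, a strong frequency that a low-degree polynomial can isolate is nearly unaffected.

**Theorem 4 (Effect of Depth on Isolated Frequencies).** *Let $\|x\|=1$, and let $\theta$ be a frequency with energy $a$. Suppose that a polynomial $h$ of degree at most $K$ has $h(0)=0$, $h(\theta)=1$, and $|h|\le\delta\le a/4$ at all other eigenvalues. Then for every $t\le\infty$, we have $x^{(t)}_\theta=g_tx_\theta$ with $|g_t-1|\le3\delta/a$.*

*Proof.* Let $a_t=\|x^{(t)}_\theta\|^2$ and $d^{(t)}=\gamma_tr^{(t)}$. Lemma 1 gives
$$Q_h(x^{(t)})=Q_h(x)+\sum_{s<t}Q_h(d^{(s)}),\qquad\|x^{(t)}\|^2+\sum_{s<t}\|d^{(s)}\|^2\le1 .$$
Every vector $v$ satisfies $|Q_h(v)-\|v_\theta\|^2|\le\delta\|v\|^2$, so
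$$\Big|a_t-a-\sum\nolimits_{s<t}\|d^{(s)}_\theta\|^2\Big|\le2\delta. \tag{4}$$
In particular, $a_t\ge a-2\delta\ge a/2$.

Write $d^{(t)}_\theta=\kappa_tx^{(t)}_\theta$. Since $d^{(t)}$ is orthogonal to $h(S)x^{(t)}$, we have $|\kappa_t|a_t\le\delta\|d^{(t)}\|$. Thus $|\kappa_t|\le1/2$, so $g_t=\prod_{s<t}(1-\kappa_s)$ is positive. Also $\|d^{(t)}_\theta\|^2=\kappa_t^2a_t\le\frac\delta2\|d^{(t)}\|^2$. Equation 4 now gives $|a_t-a|\le3\delta$, and so $|g_t-1|\le|g_t^2-1|\le3\delta/a$. ∎

This applies to the Featured Stochastic Block Models (FSBMs) of Chanpuriya & Musco (2022). Take two equal communities, with edges sampled independently with probability $p$ within communities and $q$ between them. A node's feature is its community's mean, $\mu_+$ or $\mu_-$, plus independent $\mathcal N(0,\sigma^2)$ noise.

**Corollary 1 (Effect of Depth on Sampled FSBM Networks).** *Fix $K\ge2$, $\sigma$, $\mu_+\ne\mu_-$, and $\lambda_2=\frac{p-q}{p+q}$ with $0<|\lambda_2|<1$. Suppose that $n(p+q)/\log n\to\infty$. Then the difference between the two community averages of $x^{(t)}$ converges in probability to $\mu_+-\mu_-$, uniformly over $t\le\infty$. If also $\mu_++\mu_-\ne0$, each average converges uniformly to its community's mean.*

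*Proof.* The normalization $\bar S$ of the expected adjacency matrix has nonzero eigenvalues $1$ and $\lambda_2$. Its corresponding eigenvectors are $q_1=\mathbf 1/\sqrt n$ and $q_2$, whose entries are $\pm1/\sqrt n$ by community. (Excluding self-loops changes $\bar S$ by $O(1/n)$ in norm.) For independent edges with minimum expected degree $d\gg\log n$, we have $\|S-\bar S\|=O(\sqrt{\log n/d})$ with high probability (Chung & Radcliffe, 2011).

By the Weyl and Davis–Kahan inequalities, $S$ has a simple eigenvalue $\theta=\lambda_2+o(1)$ with unit eigenvector $q_2+o(1)$, and all its eigenvalues other than $1$ and $\theta$ are $o(1)$. So $h=\lambda(1-\lambda)/(\theta(1-\theta))$ has $\delta=o(1)$.

With high probability, $\|x\|^2=O(n)$ and $q_2^\top x=\frac{\sqrt n}2(\mu_+-\mu_-)+o(\sqrt n)$. Thus the share of the energy at $\theta$ is bounded below. Rescaling $x$ only rescales $R$, so Theorem 4 gives $q_2^\top x^{(t)}=q_2^\top x+o(\sqrt n)$ uniformly in $t$. This is the first claim. For the second, repeat the argument with $q_1$ and $h=\lambda(\lambda-\theta)/(1-\theta)$. ∎

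We next ask which frequencies survive in general. Call a set $J\subseteq\Lambda$ of size $K$ *stable* if $0<P_J<2$ on $\Lambda\setminus J$.

**Theorem 5 (Surviving Frequencies).** *Let $R=\infty$ and $2\le K<|\Lambda|$.*

*(a) Every graph has a stable set.*

*(b) If $J$ is stable, every feature with frequency set $J$ has a neighborhood from which the stack converges geometrically to limits with frequency set $J$.*

*(c) For almost every $x$, if the frequency set $J$ of $x^{(\infty)}$ has size $K$, then $0<P_J\le2$ on $\Lambda\setminus J$.*

*(d) For fixed $K$, a graph has $O(n^{\lfloor K/2\rfloor})$ stable sets. For $K\ge3$, paths attain this order.*

*Proof.* (a) We grow $J$ from $\{1\}$, each time adding either the largest remaining positive eigenvalue or the most negative remaining one. Then $0$ and all remaining eigenvalues lie in an interval on which every factor of $P_J$ is positive, and $\log P_J$ is strictly concave there. Initially $P_J=1-\lambda\le2$. It suffices to show that if $P_J\le2$ on the remaining eigenvalues, then some addition makes the inequality strict.

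If the remaining eigenvalues all have one sign, adding the one of largest magnitude multiplies $P_J$ by a factor in $[0,1)$ at each of them. Otherwise, let $b>0>-a$ be the two candidates, and suppose that both fail. Adding $b$ can fail only at a negative eigenvalue $-y$, and adding $-a$ only at a positive eigenvalue $z$:
$$P_J(-y)(1+y/b)\ge2,\qquad P_J(z)(1+z/a)\ge2.$$
Put $\alpha=y/(y+z)$. Since $b\ge z$ and $a\ge y$, we get $P_J(-y)\ge2(1-\alpha)$ and $P_J(z)\ge2\alpha$. But $\alpha z+(1-\alpha)(-y)=0$, so strict concavity gives
$$0=\log P_J(0)>\alpha\log(2\alpha)+(1-\alpha)\log(2(1-\alpha))\ge0,$$
where the last step holds because binary entropy is at most $\log2$. This is a contradiction.

(b) Let $y$ have frequency set $J$, so that $P_y=P_J$. By (F2), there are a ball around $y$ and a number $\kappa<1$ such that $|1-P_x(\lambda)|\le\kappa$ for all $x$ in the ball and all eigenvalues $\lambda\notin J$. Let $e(x)$ be the norm of the part of $x$ at frequencies outside $J$. Within the ball, a layer multiplies $e$ by at most $\kappa$ and moves the feature by $\|r\|\le\|P_J(S)x\|\le2e(x)$. A feature starting close enough to $y$ therefore moves by at most $2e(x)/(1-\kappa)$ in total and never leaves the ball. It converges geometrically to a point near $y$ with $e=0$.

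(c) By (F2), $P_{x^{(t)}}\to P_J$. If $|1-P_J(\lambda)|>1$ for some $\lambda\in\Lambda\setminus J$, the energy at $\lambda$ is eventually nondecreasing. Since it tends to zero, it must be exactly zero at some finite depth. By Lemma 2 in Appendix A.2, this happens only for a null set of inputs. Finally, $P_J$ has no roots outside $J$.

Part (d) is proved in Appendix A.3. ∎

One might now expect almost every feature to keep exactly $K$ frequencies. This is false, and the range in Theorem 1 cannot be narrowed even after discarding a null set. We prove the following in Appendix A.4.

**Theorem 6 (Number of Surviving Frequencies).** *Let $R=\infty$ and $K\ge2$. There is a weighted graph on $K+1$ nodes such that, for every $j$ with $\lfloor K/2\rfloor\le j\le K$, the features whose limit has exactly $j$ frequencies form a set of positive measure.*

## 6 Related Work

**Oversmoothing.** Oono & Suzuki (2020) and Cai & Wang (2020) prove exponential oversmoothing for graph convolutional networks under bounds on their weights. The closest positive results are those of Scholkemper et al. (2025) for linearized networks. They show that adding the input back at each layer prevents collapse, and that batch normalization drives features to a leading eigenspace of the centered graph operator. Epping et al. (2024) find a non-oversmoothing phase for wide networks with random weights, and Kiani et al. (2024) avoid oversmoothing with unitary convolutions. Theorem 2 uses none of these mechanisms and gives an explicit bound for every graph and input. Further, unlike with batch normalization, the limiting eigenspaces in Theorem 5 depend on the input as well as the graph.

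**Adaptive filters.** GPR-GNN (Chien et al., 2021) and AdaGNN (Dong et al., 2021) counter oversmoothing with filters trained on labels, whereas ASGC uses no labels. Chanpuriya & Musco (2022) prove that one ASGC layer preserves the community means of an FSBM when the graph is replaced by its expectation. Corollary 1 gives an asymptotic counterpart for sampled graphs at all depths. We are not aware of an earlier analysis of repeated ASGC.

**Restarted Krylov methods.** The vector $r(x)$ is the residual of $K$ steps of MINRES (Paige & Saunders, 1975) on the system $Sy=x$. Restarted MINRES iterates $x\mapsto r(x)$, so stacked ASGC with $R=\infty$ is the complementary iteration $x\mapsto x-r(x)$. For restarted conjugate gradients, Forsythe (1968), building on Akaike (1959), showed that limiting residual directions have between $K+1$ and $2K$ frequencies, and conjectured that the directions settle into a two-cycle. Colbrook et al. (2026) show that this holds for restart lengths up to three and fails for every larger length, for MINRES as well. The complementary iteration, by Theorem 1, converges for all $K$. From this literature we borrow the view of the iteration as a map on spectral energies, and the strategy of combining vanishing steps with finitely many accumulation points (see Faber et al., 2022). Lemma 1 is what makes that strategy succeed here for every $K$.

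## 7 Conclusion

We have shown that stacked ASGC always converges to a feature with at most $K$ frequencies, found the exact range for their number, and identified three hops as the threshold beyond which it cannot oversmooth. The stack preserves strong, isolated frequencies, but it concentrates noise into a few eigenvectors. It thus gives a simple example in which the Dirichlet energy stays nearly constant while the output becomes nearly orthogonal to the input.

Our results are theoretical, and we make no claim about classification accuracy. We leave open a general bound on the depth needed to approach the limit, and a classification of the attracting sets with fewer than $K$ frequencies.

## Appendix

Throughout the appendix, $R=\infty$, and a prime denotes the value after one layer.

### A.1 Oversmoothing with One or Two Hops

We first write out a layer explicitly when $x$ has exactly $K+1$ frequencies, all nonzero. With sums and products running over these frequencies, define
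$$c_\lambda=\prod_{\theta\ne\lambda}\frac{\theta}{\theta-\lambda},\qquad\tau=\Big(\sum_\lambda\frac{c_\lambda^2}{w_\lambda}\Big)^{-1},\qquad u_\lambda=\frac{\tau c_\lambda^2}{w_\lambda}.$$
The $u_\lambda$ are positive and sum to $1$. By Lagrange interpolation, a polynomial $P$ of degree at most $K$ can take arbitrary values at the frequencies, and $P(0)=\sum_\lambda c_\lambda P(\lambda)$. Minimizing $\sum_\lambda w_\lambda P(\lambda)^2$ subject to $P(0)=1$ gives $P_x(\lambda)=\tau c_\lambda/w_\lambda=u_\lambda/c_\lambda$. Hence
$$w'_\lambda=w_\lambda(1-u_\lambda/c_\lambda)^2=w_\lambda+\tau(u_\lambda-2c_\lambda). \tag{5}$$

*Proof of the second part of Theorem 2.* The rook's graph joins cells of a $5\times5$ board that share a row or column. Its normalized adjacency matrix has distinct eigenvalues $1$, $\frac38$, and $-\frac14$. Any feature having all three frequencies satisfies $\mathcal E(Sx)>0$.

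For $K=1$, the vector $x^{(t)}$ is a multiple of $S^tx$ of norm at most $\|x\|$. If $1$ is a frequency of $x$, then $\mathcal E(S^tx)/\|S^tx\|^2\to0$, so $\mathcal E(x^{(t)})\to0$.

For $K=2$, we have $(c_1,c_{3/8},c_{-1/4})=(-3,16,12)/25$. Put $\rho=u_{3/8}/u_{-1/4}$ and $\zeta=u_1/u_{-1/4}$. The gains $F_\lambda=1-u_\lambda/c_\lambda$ are
$$F_1=\frac{1+\rho+\frac{28}3\zeta}{1+\rho+\zeta},\qquad F_{3/8}=\frac{1-\frac9{16}\rho+\zeta}{1+\rho+\zeta},\qquad F_{-1/4}=\frac{\rho+\zeta-\frac{13}{12}}{1+\rho+\zeta}.$$
By Equation 5,
$$\rho'=\rho\,(F_{-1/4}/F_{3/8})^2,\qquad\zeta'=\zeta\,(F_{-1/4}/F_1)^2.$$
At $(\rho,\zeta)=(\frac4{21},0)$ the three gains are $1$, $\frac34$, and $-\frac34$, so this point is fixed. The Jacobian there is triangular, with diagonal entries
$$1-\tfrac{32}{75}+\tfrac{18}{75}=\tfrac{61}{75}\qquad\text{and}\qquad\tfrac9{16}.$$
The fixed point is therefore attracting. The features with $\zeta>0$ and $(\rho,\zeta)$ sufficiently close to it form a nonempty open set. For these, the gains at $\frac38$ and $-\frac14$ tend to $\pm\frac34$, so $\mathcal E(x^{(t)})\to0$. ∎

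### A.2 Exact Cancellation Is Rare

**Lemma 2.** *Let $2\le K<|\Lambda|$. For almost every $x$, each $\lambda\in\Lambda$ is a frequency of $x^{(t)}$ for all finite $t$.*

*Proof.* ASGC ignores the component of $x$ in $\ker S$, so we regard it as a map $\Phi$ from $W=\operatorname{range}(S)$ to itself. Let $U\subset W$ be the open set of vectors with frequency set $\Lambda$. Its complement in $W$ is null, and $\Phi$ is rational on $U$ by (F2).

We claim that $U\subseteq\Phi(U)$. Let $V$ be the space of polynomials of degree at most $K$ that vanish at $0$. Given $y\in U$, minimize
$$\sum_{\lambda\in\Lambda}\|y_\lambda\|^2\Big(\frac1{F(\lambda)}+\log F(\lambda)\Big)$$
over the open cone of $F\in V$ that are positive on $\Lambda$. The cone contains $\lambda^2$. Each term is positive and diverges as $F(\lambda)$ tends to $0$ or $\infty$, and the values on $\Lambda$ determine $F$. So a minimizer $F$ exists.

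Define $x\in U$ by $x_\lambda=y_\lambda/F(\lambda)$. Stationarity says that
$$\sum\nolimits_\lambda\|x_\lambda\|^2\,(F(\lambda)-1)\,v(\lambda)=0\qquad\text{for all }v\in V.$$
These are the normal equations of ASGC, so $\Phi(x)=F(S)x=y$. This proves the claim.

By Sard's theorem, the Jacobian determinant of $\Phi$ is then not identically zero. Being rational, it is nonzero almost everywhere. Thus $\Phi$ is a local diffeomorphism off a null set, so preimages of null sets are null. In particular, $\bigcup_{t\ge0}\Phi^{-t}(W\setminus U)$ is null. ∎

### A.3 Counting Stable Sets

*Proof of Theorem 5(d).* If $J$ is stable, then $P_J$ has simple roots and is positive on $\Lambda\setminus J$. So any two elements of $\Lambda\setminus J$ have an even number of elements of $J$ between them. This is the evenness condition of Gale (1963) for facets of a cyclic polytope. It implies that $J$ consists of an initial segment of the ordered set $\Lambda$, a final segment, and at most $\lfloor K/2\rfloor$ pairs of consecutive elements. There are at most $(K+1)^2n^{\lfloor K/2\rfloor}$ such sets.

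For the lower bound, let $K\ge3$, $k_-=2\lfloor(K+1)/4\rfloor$, and $k_+=K-k_-$. Then $|k_+-k_-|\le\min\{2,k_+,k_-\}$. Since $(1-\lambda^2)(1\pm\lambda)\le\frac{32}{27}$ on $[-1,1]$, on this interval we have
$$(1-\lambda)^{k_+}(1+\lambda)^{k_-}\le(32/27)^2<2. \tag{6}$$
Form $J$ from $k_-/2$ disjoint consecutive pairs of eigenvalues in $[-1,-1+\varepsilon]$, from $\lfloor k_+/2\rfloor$ such pairs in $[1-\varepsilon,1)$, and from the eigenvalue $1$ if $k_+$ is odd. Each pair contributes a quadratic factor that is positive at all other eigenvalues, so $P_J>0$ on $\Lambda\setminus J$. For $\varepsilon$ small in terms of $K$, Equation 6 and continuity give $P_J<2$. A path has $\Omega(n)$ distinct eigenvalues in each of the two intervals, so there are $\Omega(n^{\lfloor K/2\rfloor})$ choices. ∎

### A.4 Every Frequency Count Occurs

*Proof of Theorem 6.* We construct a graph on which one frequency decays slowly and takes any chosen subset of $\lceil K/2\rceil$ others with it.

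**The graph.** Let $n=K+1$ and $0<b_1<\dots<b_K<1/n$. With $v_1,\dots,v_K$ an orthonormal basis of $\mathbf 1^\perp$, set
$$A=\tfrac1n\mathbf 1\mathbf 1^\top-\sum\nolimits_ib_iv_iv_i^\top .$$
The entries of $A$ are at least $1/n-b_K>0$ and its rows sum to $1$. So $S=A$ and $\Lambda=\{1,-b_1,\dots,-b_K\}$. The weights from Appendix A.1 are
$$c_1=\prod_i\frac{b_i}{1+b_i},\qquad c_{-b_k}=\frac1{1+b_k}\prod_{i\ne k}\frac{b_i}{b_i-b_k}.$$
They are positive exactly at $1$ and at $-b_k$ for odd $k$. Write $*$ for the eigenvalue $-b_1$, and let $H$ be the set of the other $\lceil K/2\rceil$ eigenvalues with positive weight. We choose the $b_i$ so that
$$\sum\nolimits_{\lambda\in H}c_\lambda<\tfrac12\qquad\text{and}\qquad c_\lambda c_*\ge4\quad\text{for all }\lambda\in H. \tag{7}$$
To do so, first fix $b_3,\dots,b_K$, if there are any. As $b_2\to0$, the weights on $H$ are $O(b_2^2)$ uniformly in $b_1<b_2$, so a small $b_2$ gives the first condition. As $b_1\uparrow b_2$, these weights have positive limits while $c_*\to\infty$, which gives the second. Together the conditions imply $c_*>8$.

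**The features.** Choose $G\subseteq H$ with $|G|=K-j$, and let $Z=G\cup\{*\}$. Put $s=w_*/c_*^2$, and consider the nonempty open set of features with
$$0<w_*<\varepsilon,\qquad w_\lambda<2s\quad(\lambda\in G),\qquad w_\lambda>1\quad(\lambda\notin Z).$$
By Lemma 2, for almost all of these features every energy stays positive, so Equation 5 applies at every layer. We show that, for small $\varepsilon$, the energies that tend to zero are exactly those in $Z$.

**Frequencies outside $Z$ survive.** By Equation 5, each layer decreases $w_*$ by at least $\tau$. So $\sum_t\tau_t\le\varepsilon$. Any other energy $w_\lambda$ then decreases by at most $2|c_\lambda|\varepsilon$ in total, which is less than $1/2$ for small $\varepsilon$.

**The bounds $w_\lambda\le2s$ on $G$ persist.** We have $\tau\le s$ because $u_*=\tau/s\le1$. Equation 5 gives $s'\ge s-2\tau/c_*\ge s/2$. Fix $\lambda\in G$ with $w_\lambda\le2s$. If $w_\lambda\ge\tau c_\lambda$, then $u_\lambda\le c_\lambda$, and Equations 5 and 7 give
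$$w'_\lambda\le w_\lambda-\tau c_\lambda\le2s-4\tau/c_*\le2s'.$$
If instead $w_\lambda<\tau c_\lambda$, then
$$w'_\lambda\le\tau c_\lambda+\tau(1-2c_\lambda)\le\tau\le s\le2s'.$$

**Frequencies in $Z$ vanish.** Let $Y\subseteq Z$ be the set of frequencies whose energy tends to zero. By Theorem 1, $Y$ is nonempty and all other energies have positive limits. Since $\tau_t\to0$, we get $u_\lambda\to0$ for $\lambda\notin Y$, and hence $\sum_{\lambda\in Y}u_\lambda\to1$.

Suppose that $*\notin Y$. Then $Y\subseteq H$, and by Equation 7 the change in $\sum_{\lambda\in Y}w_\lambda$ over one layer,
$$\tau\Big(\sum\nolimits_{\lambda\in Y}u_\lambda-2\sum\nolimits_{\lambda\in Y}c_\lambda\Big),$$
is eventually positive. This is impossible for a positive sequence that tends to zero. So $*\in Y$ and $s\to0$, and the bounds $w_\lambda\le2s$ give $Y=Z$. The limit therefore has exactly $K+1-|Z|=j$ frequencies. ∎
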